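# PICARD ITERATION ON CONVEX BODIES UNDER TYPICAL RENORMINGS OF SEPARABLE SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Baire-typical equivalent norm on an infinite-dimensional separable superreflexive space has the following property. If a nonexpansive self-mapping $T$ of a closed convex set with nonempty interior has a fixed point, then $T^{2n}$ converges in norm, uniformly on bounded sets. These norms are uniformly convex and uniformly smooth. If the original norm is uniformly convex and 2-uniformly smooth, the new norm can be taken 2-uniformly smooth. Plain forward-backward splitting with a constant admissible step then converges strongly on every solvable problem, without anchor, inertia or relaxation. In the opposite direction, every infinite-dimensional space with modulus of convexity of power type contains a bounded closed convex set on which some nonexpansive iteration converges weakly but not strongly.

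**Key Words and Phrases:** Nonexpansive mapping, Picard iteration, forward-backward splitting, accretive operator, renorming, Baire category.

**2020 Mathematics Subject Classification:** 47H09, 47H06, 47J25, 46B03.

## 1. Introduction

Let $E$ be a real Banach space that is uniformly convex and uniformly smooth, and let $T:E\to E$ be nonexpansive. We consider the problem of finding $x\in E$ with

$$x=Tx. \tag{1.1}$$

It covers the inclusion $0\in Ax+Bx$ for accretive operators whenever the forward-backward mapping $(I+\mu B)^{-1}(I-\mu A)$ is nonexpansive.

When (1.1) is solvable, the iterates of $\frac12(I+T)$ converge weakly [20]. In Hilbert space they need not converge strongly (see [12], and [13, 2] for related examples). This has led to many modified schemes (see, for instance, [1, 7]). Abass, Izuchukwu, Mewomo and Dong [1] study

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)u_n+\alpha_nf(v_n),\\ x_{n+1}=(1-\gamma_n)y_n+\gamma_nTy_n,\end{cases} \tag{1.2}$$

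where $\gamma_n$ is the product of their two relaxation parameters. Their strong convergence theorems require, among other things, that $\sum\alpha_n=\infty$ and that $\gamma_n$ stay away from $0$ and $1$.

**Remark 1.1.** The counterexamples just cited use the exact geometry of Hilbert space. They do not show that the anchor $f(v_n)$, or even the relaxation, is needed in the other spaces considered in [1]. One obstruction is present in every space: $T=-I$ has orbits of period two. Convergence of $T^{2n}$ is therefore the most one can ask of the unmodified iteration.

We prove two results on this question.

First, for a residual set of equivalent norms on any infinite-dimensional separable superreflexive space, period two is the only obstruction (Theorem 3.5). For every nonexpansive self-mapping with a fixed point, defined on a closed convex set with nonempty interior, $T^{2n}$ converges uniformly on bounded sets. Unless $T$ is the identity or a point reflection, all limits lie on one line. Section 4 uses this to remove the above requirements from (1.2).

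Second, the convergence property cannot hold on all bounded closed convex sets in any infinite-dimensional space with modulus of convexity of power type (Theorem 3.8). The proof in [1] uses a convexity estimate of this kind, with exponent two. We do not claim that the norms of Theorem 3.5 have convexity of power type. Whether some infinite-dimensional uniformly convex space has the convergence property on all closed convex sets is left open.

The closest earlier results that we know concern linear mappings.

- Bosznay and Garay [4] proved that a typical finite-dimensional space has no norm-one projection of rank at least two other than the identity (see also [14]).
- Bellenot [3] renormed every separable real space so that its only surjective linear isometries are $\pm I$.
- Fonf, Lin and Wojtaszczyk [10] obtained, by renorming, a nonreflexive space on which all linear contractions are mean ergodic.

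For nonlinear mappings, De Blasi and Myjak [8] proved convergence of the iterates of a typical mapping under a given norm. In Theorem 3.5 the norm is typical and no mapping is excluded.

## 2. Preliminaries

All spaces are real. We write $F(T)$ for the fixed point set of $T$, $j$ for the normalized duality mapping and $\delta_E$ for the modulus of convexity. A *convex body* is a closed convex set with nonempty interior, possibly unbounded. A space is superreflexive if it has an equivalent uniformly convex norm.

A norm is 2-uniformly smooth with constant $c$ if

$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2c\|h\|^2\quad\text{for all }x,h. \tag{$S_c$}$$

This says that $t\mapsto\|x+th\|^2-ct^2\|h\|^2$ is concave. It is therefore equivalent to the inequality $\|x+h\|^2\le\|x\|^2+2\langle h,j(x)\rangle+c\|h\|^2$ of [1, Remark 2.2].

The equivalent norms on a Banach space $X$ form a complete metric space $\mathcal N$ under the distance $\sup_{x\ne0}|\log(\nu(x)/\nu'(x))|$. The uniformly convex norms form a $G_\delta$ set, since the condition "$\delta_\nu(t)>0$ for some $t<1/k$" is open.

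Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Put $X_0=X$ and let $X_{k+1}$ be the ultrapower of $X_k$, whose elements are the classes $[x_n]$ of bounded sequences. Each $X_k$ contains $X$, and its underlying vector space does not depend on the equivalent norm. Norms, convex sets and nonexpansive mappings extend coordinatewise. We write $C_k\subset X_k$ for the extensions of a set $C$, and keep the same symbols for norms and mappings. Uniform convexity passes to each $X_k$.

**Lemma 2.1.** [9] *If $X$ is superreflexive, the norms that are both uniformly convex and uniformly smooth form a residual subset of $\mathcal N$.*

**Lemma 2.2.** [16] *Let $G_n$ be decreasing nonempty closed sets in a complete metric space. Suppose that for every $\varepsilon>0$ some $G_n$ has a finite $\varepsilon$-net. Then $\bigcap G_n$ is nonempty and compact, and $G_n$ converges to it in the Hausdorff distance.*

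**Lemma 2.3.** [11] *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

The isometry group of a compact metric space is compact. Hence, for such a mapping $T$, some sequence $T^{n_i}$ with $n_i\to\infty$ converges to the identity.

A bounded sequence $(y_n)$ in the domain of $T$ is an *almost-orbit* if $\sup_m\|T^my_n-y_{n+m}\|\to0$. The next fact goes back to [5, 18].

**Lemma 2.4.** *Let $T$ be a nonexpansive self-mapping of a convex subset of a uniformly convex space, with almost-orbits $(y_n)$ and $(y_n')$. Then $\|y_n-y_n'\|$ converges, and every convex combination of the two sequences is an almost-orbit.*

*Proof.* We have $\|y_{n+m}-y'_{n+m}\|\le\|y_n-y_n'\|+o(1)$ uniformly in $m$, so these distances converge to some $d$. Put $w_n=(1-\lambda)y_n+\lambda y_n'$. Uniformly in $m$, the point $T^mw_n$ is within $\lambda d+o(1)$ of $y_{n+m}$ and within $(1-\lambda)d+o(1)$ of $y'_{n+m}$. Uniform convexity gives $\sup_m\|T^mw_n-w_{n+m}\|\to0$. ∎

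We also use the Borsuk–Ulam theorem: any $m$ continuous odd real functions on the unit sphere of an $(m+1)$-dimensional space have a common zero.

## 3. Main results

Let $(Y,|\cdot|)$ be a Banach space with unit ball $B_Y$, and let $e\in Y\setminus\{0\}$ and $\delta>0$. The *flattening of $|\cdot|$ along $e$* is the norm with unit ball $B_Y+[-\delta e,\delta e]$, that is,

$$\|y\|=\min_{t\in\mathbb R}\max\{|y-te|,\ |t|/\delta\}. \tag{3.1}$$

It satisfies $\|y\|\le|y|\le(1+\delta|e|)\|y\|$. Formula (3.1) is preserved by ultrapowers.

Let $D_r^d$ be the closed Euclidean ball of radius $r$ about $0$ in $\mathbb R^d$. A *cylinder along $e$* in a normed space $(Y,\|\cdot\|)$ consists of linear mappings $L,M:\mathbb R^d\to Y$ and a mapping $G:D_1^d\times[0,1]\to Y$ such that:

(a) either $d=4$ and $\|L\xi\|=\|M\xi\|$ for all $\xi$, or $d=2$ and $L=M$;

(b) the mapping $(\xi,t)\mapsto L\xi+te$ is injective on $\mathbb R^{d+1}$;

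(c) $G(\xi,0)=M\xi$ and $\|G(\xi,t)-G(\xi',t')\|\le\|L(\xi-\xi')+(t-t')e\|$.

The following lemma is the key step. However small the flattening is, it controls $G$ along the whole axis.

**Lemma 3.1.** *Let $\|\cdot\|$ be a flattening along $e$ of a strictly convex norm $|\cdot|$. Then every cylinder along $e$ in $(Y,\|\cdot\|)$ satisfies $G(0,1)\in\mathbb Re$.*

*Proof.* Put $\omega(y)=\min_t|y-te|$ and let $\tau(y)$ be the unique minimizer. The function $\tau$ is continuous and odd. The seminorm $\omega$ induces a strictly convex norm on $Y/\mathbb Re$. Moreover $\omega(y)\le\|y\|\le|y|$, with equality throughout when $\tau(y)=0$. Write $y\equiv y'$ for $y-y'\in\mathbb Re$.

If $|s|\le\delta|z|$, then $\|\pm z+se\|\le|z|$. By strict convexity of the quotient,

$$\left.\begin{array}{l}|z|=\omega(z'),\quad |s|\le\delta|z|,\\ \omega(w\pm z')\le\|\pm z+se\|\ \text{ for both signs}\end{array}\right\}\ \Longrightarrow\ w\equiv0. \tag{3.2}$$

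*Claim.* Let $P,Q:\mathbb R^m\to Y$ be linear, with $P$ injective. Suppose that every linear hyperplane of $\mathbb R^m$ contains a unit vector $\zeta$ with $|P\zeta|=\omega(Q\zeta)$. Let $H:D_r^m\times[0,\ell]\to Y$ satisfy

$$H(\xi,0)\equiv Q\xi,\qquad\|H(\xi,t)-H(\xi',t')\|\le\|P(\xi-\xi')+(t-t')e\|.$$

Then $H(0,\ell)\equiv0$.

To prove this, let $a>0$ be the minimum of $|P\zeta|$ over unit vectors. Suppose that $H(\cdot,t)\equiv Q$ on $D_\varrho^m$. Let $0<h<\varrho$, and let $t'\in[0,\ell]$ satisfy $|t'-t|\le\delta ah$.

Given $\xi\in D^m_{\sqrt{\varrho^2-h^2}}$, choose $\zeta$ as in the hypothesis and orthogonal to $\xi$. Then $\xi\pm h\zeta\in D_\varrho^m$. We compare $H(\xi,t')$ with $H(\xi\pm h\zeta,t)$ and apply (3.2) with

$$z=hP\zeta,\quad z'=hQ\zeta,\quad s=t'-t,\quad w=H(\xi,t')-Q\xi.$$

This gives $H(\xi,t')\equiv Q\xi$.

Now pass from $0$ to $\ell$ in $N$ equal steps, with $h=\ell/(N\delta a)$. The squared radius decreases in total by $Nh^2=\ell^2/(N\delta^2a^2)$. This is less than $r^2$ for large $N$, which proves the claim.

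*Case $d=4$.* By the Borsuk–Ulam theorem, each hyperplane of $\mathbb R^4$ contains a unit vector $\zeta$ with $\tau(L\zeta)=\tau(M\zeta)=0$. For this vector,

$$|L\zeta|=\|L\zeta\|=\|M\zeta\|=\omega(M\zeta).$$

The claim applies with $P=L$, $Q=M$ and $H=G$.

*Case $d=2$.* Choose a unit vector $\zeta_0$ with $\tau(L\zeta_0)=0$. Comparing $G(\xi,s)$ with $G(\xi\pm\frac12\zeta_0,0)$, we obtain from (3.2) that

$$G(\xi,s)\equiv L\xi\quad\text{for }\xi\in D^2_{1/2},\quad 0\le s\le\min\{1,\delta|L\zeta_0|/2\}.$$

Put $P(\xi,s)=Q(\xi,s)=L\xi+se$ on $\mathbb R^3$. Every plane of $\mathbb R^3$ contains a unit vector $\zeta$ with $\tau(P\zeta)=0$. For all small $r>0$, the claim therefore applies to

$$H((\xi,s),t)=G(\xi,r+s+t)\quad\text{on }D_r^3\times[0,1-2r].$$

It gives $G(0,1-r)\equiv0$. Let $r\to0$. ∎

**Lemma 3.2.** *If $|\cdot|$ satisfies $(S_c)$ and $\sigma=\delta|e|<1$, then its flattening satisfies $(S_{c'})$ with $c'=c(1+\sigma)^2/(1-\sigma)^2$.*

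*Proof.* Let $\|x\|=1$. Then $x=y+se$ with $|y|=1$ and $|s|\le\delta$. Let $\varphi$ be a norming functional of $y$ for $|\cdot|$. Every $h$ can be written as $h=k+s\varphi(k)e$, where

$$|k|\le\frac{|h|}{1-\sigma}\le\frac{1+\sigma}{1-\sigma}\|h\|.$$

Since $x\pm h=(y\pm k)+s\varphi(y\pm k)e$, formula (3.1) gives $\|x\pm h\|\le|y\pm k|$. Now apply $(S_c)$ to $y$ and $k$. ∎

From here through Theorem 3.5, $X$ is infinite-dimensional, separable and superreflexive. Fix a countable dense set $\mathcal D\subset X\setminus\{0\}$. We call a norm in $\mathcal N$ *rigid* if it is uniformly convex and uniformly smooth and if, for each $e\in\mathcal D$, every cylinder along $e$ in $X_2$ satisfies $G(0,1)\in\mathbb Re$.

**Lemma 3.3.** *The rigid norms are residual in $\mathcal N$. If a uniformly convex norm satisfies $(S_{c_0})$ and $c>c_0$, then it is a limit of rigid norms satisfying $(S_c)$.*

*Proof.* For $e\in\mathcal D$ and $k\ge1$, let $\mathcal B(e,k)$ be the set of norms $\nu$ for which $(X_2,\nu)$ contains a cylinder along $e$ with

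$$k^{-1}|(\xi,t)|_2\le\nu(L\xi+te)\le k|(\xi,t)|_2,\qquad\operatorname{dist}_\nu(G(0,1),\mathbb Re)\ge k^{-1}. \tag{3.3}$$

A uniformly convex and uniformly smooth norm outside all these sets is rigid.

Let $\nu_n\in\mathcal B(e,k)$ converge to $\nu$, and take corresponding cylinders $(L_n,M_n,G_n)$. We may assume that they have the same dimension $d$. They are uniformly bounded on $D_1^d\times[0,1]$. Thus

$$L\xi=[L_n\xi],\quad M\xi=[M_n\xi],\quad G(\xi,t)=[G_n(\xi,t)]$$

define a cylinder in $(X_3,\nu)$ satisfying (3.3). By Lemma 3.1, applied in $X_3$, the norm $\nu$ is not a flattening along $e$ of a uniformly convex norm.

Such flattenings are dense in $\mathcal N$, by Lemma 2.1 and because $\delta$ may be arbitrarily small. So each $\mathcal B(e,k)$ is nowhere dense. This proves the first assertion.

For the second, let $\mathcal M_0$ consist of the uniformly convex norms satisfying $(S_{c'})$ for some $c'<c$, and let $\mathcal M$ be its closure. All norms in $\mathcal M$ satisfy $(S_c)$, and the uniformly convex ones form a dense $G_\delta$ subset of $\mathcal M$.

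Let $|\cdot|\in\mathcal M_0$ and let $\|\cdot\|$ be its flattening with small $\delta$. By Lemma 3.2, the uniformly convex norm $(\|\cdot\|^2+\eta|\cdot|^2)^{1/2}$ belongs to $\mathcal M_0$ for each $\eta>0$. Hence $\|\cdot\|\in\mathcal M$. It follows that $\mathcal B(e,k)\cap\mathcal M$ is nowhere dense in $\mathcal M$. Baire's theorem in $\mathcal M$ completes the proof. ∎

**Lemma 3.4.** *Give $X$ a rigid norm. Let $C$ be a convex body containing $0$, and let $T:C\to X$ be nonexpansive with $T0=0$. Suppose that $C_2$ contains a simplex $\Delta$, with $0$ as a vertex, such that either*

(i) *$\dim\Delta=4$ and $T$ is isometric on $\Delta$, or*

(ii) *$\dim\Delta=2$ and $T$ fixes $\Delta$ pointwise.*

*Then $T=I$ or $T=-I$ on $C$.*

*Proof.* Since $X_2$ is strictly convex, $T$ is affine on $\Delta$. It therefore agrees there with a linear isometry $\Lambda$ from $Z=\operatorname{span}\Delta$ into $X_2$.

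Take $e\in(\mathcal D\cap\operatorname{int}C)\setminus Z$. Such points are dense in $C$, because $Z$ is finite-dimensional. Choose $\varepsilon>0$ so that $C$ contains the ball of radius $2\varepsilon$ about $e$.

Let $b$ be a relative interior point of $\Delta$ with $\|b\|<\varepsilon$. Choose an isomorphism $L:\mathbb R^d\to Z$ such that $b+L\xi\in\Delta$ and $\|L\xi\|<\varepsilon$ on $D_1^d$. By convexity, $b+L\xi+te\in C_2$ for $0\le t\le1$. Then

$$M=\Lambda L,\qquad G(\xi,t)=T(b+L\xi+te)-\Lambda b$$

define a cylinder along $e$. Rigidity gives

$$T(b+e)\in\Lambda b+\mathbb Re. \tag{3.4}$$

Letting $b\to0$, we get $Te\in\mathbb Re$. By density and nonexpansiveness,

$$Tx\in[-x,x]\quad\text{for every }x\in C. \tag{3.5}$$

Property (3.5) passes to ultrapowers, so it holds on $C_2$. In particular $\Lambda x=\pm x$ for each $x\in\Delta$. Since $\Delta\setminus\{0\}$ is connected, $\Lambda=\sigma I$ for a single sign $\sigma$.

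By (3.4) and (3.5), the point $T(b+e)$ lies both in $\sigma b+\mathbb Re$ and in $\mathbb R(b+e)$. The vectors $b$ and $e$ are independent, so $T(b+e)=\sigma(b+e)$. Letting $b\to0$ again gives $Te=\sigma e$, and the result follows by density. ∎

**Theorem 3.5.** *Let $X$ be an infinite-dimensional separable superreflexive space. There is a residual set of equivalent norms on $X$, all uniformly convex and uniformly smooth, with the following property. If $C$ is a convex body and $T:C\to C$ is nonexpansive with a fixed point $p$, then:*

(i) *$T^{2n}$ converges, uniformly on bounded subsets of $C$, to a nonexpansive retraction onto $F(T^2)$;*

(ii) *$F(T^2)$ is contained in a line, unless $T$ is the identity or the reflection $x\mapsto2p-x$.*

*Moreover, if $c>c_0$, every equivalent uniformly convex norm satisfying $(S_{c_0})$ is a limit of such norms satisfying $(S_c)$.*

*Proof.* By Lemma 3.3, it suffices to prove (i) and (ii) for a rigid norm. We may assume that $p=0$ and $T\ne\pm I$. Put $C(r)=\{x\in C:\|x\|\le r\}$. The sets $T^nC(r)$ decrease with $n$.

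*Step 1. For all $r,\varepsilon>0$, some $T^nC(r)$ has a finite $\varepsilon$-net.*

Suppose not, and fix an integer $m>(1+2r/\varepsilon)^3$. For each $n$, choose $a_{1,n},\dots,a_{m,n}\in C(r)$ whose images under $T^n$ are $\varepsilon$-separated. Their images under $T^k$, for $k\le n$, are then also $\varepsilon$-separated. Put

$$a_i=[a_{i,n}]_n\in C_1,\qquad b_i=[T^ka_i]_k\in C_2.$$

The points $b_i$ are $\varepsilon$-separated and have norm at most $r$. By comparison of volumes, they span a space of dimension at least four.

Let $y,y'\in\operatorname{conv}\{0,b_1,\dots,b_m\}$. By Lemma 2.4, they are represented by almost-orbits $(y_k)$ and $(y_k')$ in $C_1$. Hence

$$\|Ty-Ty'\|=\lim_k\|y_{k+1}-y'_{k+1}\|=\|y-y'\|.$$

Lemma 3.4(i) now gives $T=\pm I$, a contradiction.

*Step 2. The attractors lie on a line.*

By Lemma 2.2, the set $K_r=\bigcap_n\overline{T^nC(r)}$ is compact, and

$$\sup_{x\in C(r)}\operatorname{dist}(T^nx,K_r)\to0. \tag{3.6}$$

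Clearly $0\in K_r$ and $TK_r\subset K_r$. Each $y\in K_r$ is a limit of points $T(T^nc_n)$ with $c_n\in C(r)$. By (3.6), $(T^nc_n)$ has a cluster point in $K_r$. Thus $TK_r=K_r$.

Fix $r$. By Lemma 2.3, $T$ is an isometry of $K_r$, and $T^{n_i}\to I$ on $K_r$ for some $n_i\to\infty$. All orbits are relatively compact by (3.6). So

$$Sx=\lim_{i\to\mathcal U}T^{n_i}x$$

exists in norm and defines a nonexpansive mapping of $C$ that fixes $K_r$ pointwise. It maps each $C(s)$ into the compact set $K_s$, so $S\ne\pm I$. The set $F(S)$ is convex, and by Lemma 3.4(ii) it contains no triangle with vertex $0$. Hence $K_r$ lies on a line through $0$.

The sets $K_r$ increase with $r$, and their union contains $F(T^2)$. This proves (ii).

*Step 3. Convergence.*

An isometry of a subset of a line onto itself that fixes $0$ is $\pm I$. Thus $T^2=I$ on $K_r$. For $x\in C(r)$ and $m\ge n$, it follows that

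$$\|T^{2m}x-T^{2n}x\|\le2\operatorname{dist}(T^{2n}x,K_r).$$

By (3.6), $T^{2n}$ converges uniformly on $C(r)$. The limit is nonexpansive, takes its values in $F(T^2)$, and fixes that set. ∎

**Remark 3.6.** The line in (ii) cannot be reduced to a point, since every line through $0$ is the range of a norm-one projection. Separability is also needed for (ii). A nonseparable reflexive space has, under every equivalent norm, a norm-one projection onto a separable infinite-dimensional subspace [17].

We turn to arbitrary convex domains. Suppose that $E$ is an infinite-dimensional Banach space and that

$$\delta_E(t)\ge\kappa t^q\qquad(0\le t\le2) \tag{3.7}$$

for some $\kappa>0$ and $q\ge2$. Necessarily $\kappa\le1/4$. Define $\beta\in(0,1)$ by $2^\beta=2(1-\kappa)$.

The next lemma combines the ideas of spreading models [6], symmetric types [15] and Schreier unconditionality [19]. For a finite set $A\subset\mathbb N$, write $h_A$ for the list $(h_i)_{i\in A}$ in increasing order of the indices.

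**Lemma 3.7.** *Assume (3.7). Let $\eta_n\in(0,1]$ be nonincreasing and let $m_n\ge1$ be nondecreasing integers. There are a normalized weakly null sequence $(e_n)$ in $E$ and a function $N$ on finite lists of reals with the following properties.*

(i) *$N(t)=|t|$, and $N(1,\dots,1)\le2k^\beta$ for a list of $k$ ones.*

(ii) *If $h\in\ell_1$, $A\subset\{n,n+1,\dots\}$ and $|A|\le m_n$, then*

$$N(h_A)\le(1+\eta_n)\Big\|\sum_ih_ie_i\Big\|,\qquad\Big\|\sum_{i\in A}h_ie_i\Big\|\le(1+\eta_n)N(h_A).$$

*Proof.* By the Borsuk–Ulam theorem, some ultrafilter $\mathcal V$ on the unit sphere of $E$ contains the zero set of every continuous odd real function. Put

$$N(x;h_1,\dots,h_m)=\lim_{v_1\to\mathcal V}\cdots\lim_{v_m\to\mathcal V}\Big\|x+\sum h_iv_i\Big\|,\qquad N(h)=N(0;h).$$

This is a seminorm in $(x,h)$, unchanged by deleting zero entries of $h$. Each limit is taken of a Lipschitz function whose odd part vanishes on a member of $\mathcal V$. So the value is unchanged by changing the sign of any $h_i$, and hence also by changing the sign of $x$. By convexity, replacing $x$ or any $h_i$ by zero does not increase it. In particular it is a norm.

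Let $\lambda_k$ be the value of $N$ on $k$ ones. Two disjoint blocks of $k$ ones each have norm $\lambda_k$, and their difference has norm at least $\lambda_k$. Inequality (3.7) passes to the limits, so $\lambda_{2k}\le2(1-\kappa)\lambda_k$. Since $\lambda_k$ is nondecreasing, (i) follows.

Choose $\varepsilon_k>0$ with $\prod_{k\ge n}(1+\varepsilon_k)\le1+\eta_n$ for all $n$. By compactness in finite dimensions, we can choose unit vectors $e_k$ successively so that $N(x+te_k;h)$ and $N(x;t,h)$ differ by a factor of at most $1+\varepsilon_k$, for all

$$x\in\operatorname{span}\{e_1,\dots,e_{k-1}\},\quad t\in\mathbb R,\quad h\in\mathbb R^{m_k}.$$

Taking $h=0$ gives $\|x\|\le(1+\varepsilon_k)\|x+te_k\|$. Thus $(e_k)$ is basic, and it is weakly null because $E$ is reflexive.

It suffices to prove (ii) for finitely supported $h$. For $k\ge n$, put

$$Q_k=N\Big(\sum_{i<k}h_ie_i;\ h_{A\cap[k,\infty)}\Big).$$

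Then $Q_n\ge N(h_A)$ and $Q_k\le(1+\varepsilon_k)Q_{k+1}$, while $Q_k=\|\sum h_ie_i\|$ for large $k$. This gives the first inequality. If $h$ is supported in $A$, then $Q_n=N(h_A)$ and also $Q_{k+1}\le(1+\varepsilon_k)Q_k$. This gives the second. ∎

**Theorem 3.8.** *Let $E$ be an infinite-dimensional Banach space satisfying (3.7). There are a bounded closed convex set $C\subset E$ and a nonexpansive mapping $T:C\to C$ with $F(T)=\{0\}$ such that every orbit converges weakly to $0$, while some $x\in C$ satisfies $\|T^nx\|\ge1/2$ for all $n$.*

*Proof.* Put

$$\psi(r)=r^{q+1},\quad\vartheta(r)=r^{(q+1)/(1-\beta)},\quad K=(q+1)\Big(1+\frac4{1-\beta}\Big),\quad\kappa_1=8^{-q}\kappa.$$

Let $s_n=2^{-n}\min\{1/8,\kappa_1(2K)^{-q}\}$. Apply Lemma 3.7 with $\eta_n=\psi(s_n)/30$ and $m_n=\lceil1/\vartheta(s_n)\rceil$. Taking singletons in part (ii) of that lemma gives

$$|h_i|\le2\Big\|\sum_kh_ke_k\Big\|. \tag{3.8}$$

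The set $C=\{\sum a_ie_i:a_i\ge0,\ \sum a_i\le1\}$ is convex, and it is weakly compact because $(e_i)$ is weakly null. Coefficients are unique by (3.8). Define

$$r=r(a)=\max_i\min\{a_i,s_i\},\qquad T\Big(\sum a_ie_i\Big)=(1-\psi(r))\sum_i\big(a_i-s_i-\vartheta(r)\big)_+e_{i+1}.$$

Then $T$ maps $C$ into $C$, and $T^nC\subset\operatorname{conv}\{0,e_i:i>n\}$. Hence all orbits are weakly null and $F(T)=\{0\}$.

For $1/2\le a\le1$ we have $T(ae_n)=a'e_{n+1}$ with $a'\ge a-3s_n$. Since $\sum3s_n<1/2$, it follows that $\|T^ne_1\|\ge1/2$ for all $n$.

It remains to show that $T$ is nonexpansive. Sufficiently long truncations of a nonzero point have the same image as that point, and $\|T(\varepsilon x)\|\le\varepsilon$ for $x\in C$. So it suffices to consider a segment between two distinct nonzero finitely supported points.

Parametrize the segment with velocity $H=\sum h_ie_i$, where $\|H\|=1$. Along it, $r$ is positive and piecewise affine, and $T$ is Lipschitz with finite-dimensional range. We show that its derivative $\dot T$ has norm at most one almost everywhere.

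Let $A=\{i:a_i>s_i+\vartheta(r)\}$. Almost everywhere, only the indices in $A$ contribute to $\dot T$, so we may assume $A\ne\emptyset$. With $n=\min A$ and $\eta=\eta_n$, we have

$$r\ge s_n,\qquad|A|\le1/\vartheta(r)\le m_n,\qquad15\eta\le\psi(r)/2. \tag{3.9}$$

Put $H_A=\sum_{i\in A}h_ie_i$ and $v=|\dot r|$. Either $\dot r=0$, or $\dot r=h_i$ for an index with $a_i\le s_i$. Such an index is not in $A$. In both cases (3.8) gives $v\le2\|H-H_A\|$.

By Lemma 3.7, $\|H_A\|\le(1+\eta)^2\le4$. The vector $\frac12(H+H_A)$ has the same coefficients on $A$ as $H$. Using Lemma 3.7 twice more, and then (3.7), we obtain

$$\begin{aligned}\Big\|\sum_{i\in A}h_ie_{i+1}\Big\|&\le(1+\eta)^2\Big\|\frac{H+H_A}2\Big\|\\&\le(1+\eta)^4(1-\kappa_1v^q)\le1+15\eta-\kappa_1v^q.\end{aligned}$$

Also $\|\sum_{i\in A}e_{i+1}\|\le4\vartheta(r)^{-\beta}$. Differentiating the formula for $T$, and using (3.9) and $\psi(r)\le1/2$, we get

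$$\begin{aligned}\|\dot T\|&\le(1-\psi(r))(1+15\eta-\kappa_1v^q)+v\big(\psi'(r)+4\vartheta'(r)\vartheta(r)^{-\beta}\big)\\&\le1-\tfrac12r^{q+1}-\tfrac12\kappa_1v^q+Kvr^q.\end{aligned}$$

If $v\le r/(2K)$, the last term is at most $\frac12r^{q+1}$. Otherwise it is at most $\frac12(2K)^qrv^q$, which is at most $\frac12\kappa_1v^q$ because $r\le s_1$. In both cases $\|\dot T\|\le1$. ∎

## 4. Applications

In this section $E$ is an infinite-dimensional separable superreflexive space equipped with a norm given by Theorem 3.5.

### 4.1. The inertial iteration

The next result allows the anchor in (1.2) to be omitted, and allows $\gamma_n$ to take the values $0$ and $1$.

**Theorem 4.1.** *Let $T:E\to E$ be nonexpansive with $F(T)\ne\emptyset$. Let $(x_n)$ be generated by (1.2), where $\alpha_n,\gamma_n\in[0,1]$, $\theta_n\ge0$, the sequence $(f(v_n))$ is bounded, and*

$$\sum\alpha_n<\infty,\qquad\sum\theta_n\|x_n-x_{n-1}\|<\infty,\qquad\sum\gamma_n=\infty.$$

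(i) *If $\sum\gamma_n(1-\gamma_n)=\infty$, then $(x_n)$ converges strongly to a fixed point of $T$.*

(ii) *Otherwise, $\operatorname{dist}(x_n,\{z,Tz\})\to0$ for some $z\in F(T^2)$.*

*Proof.* For $p\in F(T)$,

$$\|x_{n+1}-p\|\le\|x_n-p\|+\theta_n\|x_n-x_{n-1}\|+\alpha_n\|f(v_n)-p\|.$$

Hence $\|x_n-p\|$ converges and $\sum\|y_n-x_n\|<\infty$. Consequently

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nTx_n+w_n,\qquad\sum\|w_n\|<\infty. \tag{4.1}$$

(i) On each ball of a uniformly convex space, one has [21]

$$\|(1-\gamma)x+\gamma y\|^2\le(1-\gamma)\|x\|^2+\gamma\|y\|^2-\gamma(1-\gamma)g(\|x-y\|),$$

where $g$ is continuous and strictly increasing with $g(0)=0$. Together with (4.1), this gives $\sum\gamma_n(1-\gamma_n)g(\|x_n-Tx_n\|)<\infty$. So $\|x_n-Tx_n\|\to0$ along a subsequence.

If $T=I$, then $(x_n)$ is Cauchy by (4.1). If $T$ is a point reflection, the subsequence converges to its centre. In the remaining case, we combine $\|x_n-T^{2m}x_n\|\le2m\|x_n-Tx_n\|$ with the uniform convergence in Theorem 3.5. The subsequence then approaches a line, so it has a cluster point, which is fixed by $T$. Since $\|x_n-p\|$ converges for every fixed point $p$, the whole sequence converges.

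(ii) Round each $\gamma_n$ to a nearest point of $\{0,1\}$. The errors in (4.1) remain summable. Let $k_n$ count the indices below $n$ at which $\gamma$ is rounded to $1$. Then $k_n\to\infty$, and

$$\sup_{m\ge n}\|x_m-T^{k_m-k_n}x_n\|\to0.$$

By Theorem 3.5(i), the terms with $k_n$ even form a Cauchy sequence, with a limit $z\in F(T^2)$. The other terms converge to $Tz$. ∎

### 4.2. Forward-backward splitting

Let $E$ also satisfy $(S_c)$. By Theorem 3.5, such norms exist arbitrarily close to the usual norms of $\ell_p$ and $L_p[0,1]$ for $2\le p<\infty$. Let $B$ be $m$-accretive, and let $A:E\to E$ be $\rho$-inverse strongly accretive, that is,

$$\langle Ax-Ay,j(x-y)\rangle\ge\rho\|Ax-Ay\|^2.$$

**Corollary 4.2.** *Suppose that $\Theta=(A+B)^{-1}(0)\ne\emptyset$ and $0<\mu<2\rho/c$. Put $T=(I+\mu B)^{-1}(I-\mu A)$.*

(i) *The iterates $T^n$ converge uniformly on bounded sets to a retraction onto $\Theta$. If $T$ is affine, the convergence is geometric.*

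(ii) *Under the hypotheses of Theorem 4.1, the iteration (1.2) converges strongly to a point of $\Theta$.*

*Proof.* By $(S_c)$,

$$\|Tx-Ty\|^2\le\|x-y\|^2-\mu(2\rho-c\mu)\|Ax-Ay\|^2.$$

Thus $T$ is nonexpansive. Suppose that $Tx=y$ and $Ty=x$. Then $Ax=Ay$. Accretivity of $B$, applied to $x-\mu Ax-y\in\mu By$ and $y-\mu Ay-x\in\mu Bx$, gives $-2\|x-y\|^2\ge0$. Hence $F(T^2)=F(T)=\Theta$, and the convergence statements follow from Theorems 3.5 and 4.1.

If $T$ is affine, translate a fixed point to the origin. Then $T^n$ converges in operator norm to a projection $R$, and $T^n-R=(T-R)^n$. The spectral radius of $T-R$ is therefore less than one. ∎

**Remark 4.3.** A nonsummable anchor can destroy this geometric rate. Suppose in (1.2) that $\sum\alpha_n=\infty$, $0\le\theta_n\le1$ and $\gamma_n\le\gamma<1/2$. Suppose also that $x_n\to p\in\Theta$ and that $f(v_n)$ converges to a point other than $p$. Since $\|x_{n+1}-p\|\ge(1-2\gamma)\|y_n-p\|$,

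$$\alpha_n\|f(v_n)-u_n\|=\|y_n-u_n\|\le\frac{\|x_{n+1}-p\|}{1-2\gamma}+2\|x_n-p\|+\|x_{n-1}-p\|.$$

Hence $\sum\|x_n-p\|=\infty$. On every affine problem covered by Corollary 4.2, such a run has nonsummable errors, while the plain iteration converges geometrically.
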